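# Markov decision programming: the loss of stationary policies in maximizing one moment for the first-passage model

Claude

*Autonomous unpublished manuscript*

## Abstract

We maximize a single moment, of fixed order $k\ge2$, of the total reward in the first-passage model with bounded nonnegative rewards, finitely many actions and uniform absorption. From a given initial state, the worst-case factor lost by the best stationary policy in a model with $n$ states has exact order $(\log n)^{k-1}$. For the passage time itself, with absorption time scale $H$, the exact order is $(\log\log H)^{k-1}$. It rises to $(\log H)^{k-1}$ if one stationary policy must serve all initial states. For finite models with rational data, a policy meeting the bound at a given state is found in polynomial time.

## 1. Introduction

Jaquette [4] ordered the policies of a discounted Markov decision process lexicographically by the moments of the return, taken with alternating signs. Liu and Liu [7] carried this criterion to the first-passage model. They proved that, for a finite action set, one deterministic stationary policy is optimal at all initial states. In their theory the $k$-th moment only breaks the ties left by the lower moments. We ask what stationary policies can achieve when the $k$-th moment is maximized on its own.

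The moment-optimal policy does not answer this question. Suppose one action gives total reward 2, while another gives $H$ with probability $1/H$ and 1 otherwise. The first has the larger mean, so it is moment optimal, yet the second has $k$-th moment at least $H^{k-1}$.

For $k=1$ stationary policies lose nothing; see also Ornstein [9]. For nonlinear criteria, optimal policies generally use the accumulated reward, as in Bäuerle and Rieder [1] and Piribauer, Sankur and Baier [10]. Marthe, Garivier and Vernade [8] showed that, among Wasserstein-continuous criteria, dynamic programming on the original states optimizes only the mean and the exponential utilities. Iancu, Petrik and Subramanian [3] studied the ratio between static and nested risk measures. We know of no earlier bound on the factor that stationary policies lose in maximizing a moment.

Theorem 2.1 bounds this factor by a constant times $(\log K)^{k-1}$, where $K$ counts the orders of magnitude taken by the optimal *expected* reward. Theorem 2.2 shows that the resulting bounds in $n$ and in $H$ are sharp, even for randomized stationary policies. Theorem 2.3 gives the exact order in $H$, which is exponentially larger, when all initial states must be served together. Section 3 gives the algorithm. The constants depend on $k$ and are not optimized.

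Three known ideas enter the proofs. Fixing a policy on successively larger sets comes from Ornstein [9]. The choice of a threshold in Lemma 2.3 is a region-growing argument, as in Leighton and Rao [6]. The rule in Theorem 2.3(1) has the form of a recursive utility [5].

The model is that of [7]. The state space $S$ is countable, $0\in S$ is absorbing, and $S_0=S\setminus\{0\}$. The action set $A$ is finite and $q(y|x,a)$ is the transition law. The rewards satisfy $0\le r(x,a)\le M$ and $r(0,a)=0$. The set of all randomized history-dependent policies is $\Pi$. A rule $f:S\to A$ is identified with its deterministic stationary policy. The state and action at stage $t$ are $X_t$ and $\Delta_t$, and $\tau$ is the first stage with $X_t=0$.

**ASSUMPTION A.** There are $\alpha>0$ and an integer $N\ge1$ such that $P_\pi\{X_N=0\mid X_0=i\}\ge\alpha$ for all $\pi\in\Pi$ and $i\in S_0$.

This assumption holds throughout, except in Corollary 2.3. Put $H=N/\alpha$ and
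$$r_t=r(X_t,\Delta_t),\qquad R_t=\sum_{u\ge t}r_u,\qquad R=R_0,\qquad R_\infty=0,$$
$$V_k(\pi,i)=E_\pi[R^k\mid X_0=i],\qquad V_k^+(i)=\sup_{\pi\in\Pi}V_k(\pi,i),\qquad V^*=V_1^+ .$$
A model has *unit rewards* if $r=1$ on $S_0$, so that $R=\tau$. The integer $k\ge2$ is fixed. The symbols $c_k,C_k$ denote positive constants that depend only on $k$ and may change from line to line.

We use the following facts from [7, Section 1]. They hold for bounded rewards of either sign, and for state-dependent subsets of a finite action set.

**LEMMA 1.1.** *Under every policy, $E\tau\le H$ and all moments of $\tau$ are finite. The optimal expected total reward is bounded and satisfies the optimality equation. A rule attaining the maximum in that equation is optimal at every state.*

## 2. The maximal moment problem

Fix an initial state $i$ and write $V^+=V_k^+(i)$. Given a policy, let
$$h_t=E[R_t\mid X_0,\Delta_0,\dots,X_t,\Delta_t],\qquad h^*=\max_t h_t .$$
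Then $h_t\le V^*(X_t)\le MH$. Part (1) of the next lemma consists of the Garsia–Neveu and Doob inequalities [2].

**LEMMA 2.1.** *Under every policy:*

1. $k^{-1}\|R\|_k\le\|h^*\|_k\le2\|R\|_k$.
2. $E[V^*(X_\sigma)^k;\ \sigma<\infty]\le V^+$ *for every stopping time $\sigma$.*

**PROOF.** (1) Let $Q_t=r_0+\dots+r_t$ and $Q_{-1}=0$. Then
$$R^k\le k\sum_tQ_t^{k-1}r_t=k\sum_t(Q_t^{k-1}-Q_{t-1}^{k-1})R_t .$$
Conditioning term by term gives $ER^k\le kE[R^{k-1}h^*]$, and Hölder's inequality gives the first bound. The second is Doob's inequality, since $h_t$ is at most the conditional expectation of $R$.

(2) Switch at $\sigma$ to a policy that is optimal for the mean, and apply Jensen's inequality. ∎

**DEFINITION 2.1.** An integer $\nu$ is *occupied* if $4^\nu\le V^*(x)<4^{\nu+1}$ for some state $x$. Let $K$ be the larger of 2 and the number of occupied integers.

Until the end of the proof of Theorem 2.1, suppose that $K<\infty$ and $V^+>0$. Let $d$ be the least integer with $4^d\ge8kK$. Let $L_1<\dots<L_J$ be the distinct numbers $4^{\nu-e}$ with $\nu$ occupied and $e\in\{0,\dots,d\}$. Thus $J\le K(d+1)$.

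**LEMMA 2.2.** *Some policy satisfies*
$$\sum_{l=1}^JL_l^k\,P\{h^*\ge L_l\}\ge \frac{V^+}{4(4k)^k}.$$

**PROOF.** Take a policy with $ER^k\ge V^+/2$. By Lemma 2.1(1), $E(h^*)^k\ge V^+/(2k^k)$. Let $v^*=\max_tV^*(X_t)$. Applying Lemma 2.1(2) once for each occupied integer gives $E(v^*)^k\le4^kKV^+$.

Since $h^*\le v^*$, either $h^*\le4^{-d}v^*$, or the largest power of 4 not exceeding $h^*$ is one of the $L_l$. Hence
$$E(h^*)^k\le4^k\sum_lL_l^kP\{h^*\ge L_l\}+4^{-dk}4^kKV^+ .$$
The last term is at most $V^+/(4k^k)$. ∎

We now replace the moment by an additive criterion with options to buy.

**DEFINITION 2.2.** A *ticket problem* $\mathcal T=(j,A(\cdot),s)$ consists of an integer $0\le j\le J$, nonempty sets $A(x)\subset A$, and a bounded function $s\ge0$ on $S$.

At each stage before absorption the controller chooses an action in $A(X_t)$ and may buy tickets numbered $1,\dots,j$. Tickets are bought in increasing order, without gaps, and several may be bought at one stage. Ticket $l$ costs $L_l^k/2$. After the purchases, the stage pays
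$$\Big(s(X_t)+\sum_{l\text{ owned}}L_l^{k-1}\Big)r_t .$$
A policy for this problem is called a *plan*. Let $G(\mathcal T)$ be the maximal expected payoff, net of prices, starting from $i$ with no tickets.

Once the number of tickets owned is added to the state, Lemma 1.1 applies. By an *optimal plan* we mean a deterministic stationary one that is optimal at every such enlarged state.

The next lemma is the main step. It removes tickets at an exponentially small loss. In their place it increases $s$, but only at states from which a definite expected reward is guaranteed.

**LEMMA 2.3.** *Let $m=4^g$ with an integer $g\ge3$, and let $\mathcal T=(j,A(\cdot),s)$ have $j\ge1$. There are $l\le j$ and a ticket problem $\mathcal T'=(j',A'(\cdot),s')$ with $j'<l$, $A'(x)\subset A(x)$ and $s'\ge s$, such that, with $L=L_l$:*

1. $G(\mathcal T')\ge G(\mathcal T)-32^k\sqrt m\,V^+/(2^m-1)$.
2. *If $s'(x)>s(x)$, there is an integer $p\ge0$ such that $s'(x)-s(x)=2^{p+4}L^{k-1}$, and every policy $\pi$ with actions in $A'(\cdot)$ has $V_1(\pi,x)\ge3^pL/(6144m)$.*

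**PROOF.** Take an optimal plan for $\mathcal T$. Let $\sigma_l$ be the stage at which it buys ticket $l$, with $\sigma_l=\infty$ if it never does. Let $a_l=L_l^{k-1}ER_{\sigma_l}$ be the expected gross payoff of that ticket. Choose $l$ to maximize $2^la_l$, and put $j'=\max(l-g,0)$. Then
$$\sum_{l'>l}a_{l'}\le a_l,\qquad\sum_{l'>j'}a_{l'}\le2^ga_l=\sqrt m\,a_l. \tag{2.1}$$

Put
$$L=L_l,\qquad\lambda=4L^{k-1},\qquad\mu=\sum_{l'\le j'}L_{l'}^{k-1},\qquad\eta=\frac{L^k}{8m}.$$
Tickets $1,\dots,j'$ together cost at most $16^{-g}L^k\le\eta/8$.

Let $U_0$ and $U_1$ be the optimal expected totals, over actions in $A(\cdot)$, of the one-step rewards $(s+\mu)r$ and $(s+\mu+\lambda)r$ respectively. Put $\xi=U_1-U_0$. Then $0\le\xi\le\lambda V^*$.

Define $\psi(z)=z$ for $z\le\eta$ and $\psi(4^p\eta)=8^p\eta$ for integers $p\ge0$, with linear interpolation in between. The function $\psi$ is convex, its right derivative $\psi'$ is at least 1, and
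$$z\sqrt{z/\eta}\le\psi(z)\le2z\sqrt{z/\eta}\qquad(z\ge\eta). \tag{2.2}$$

For $\theta>0$, let $\mathcal T_\theta$ be the problem $(j',A(\cdot),s)$ with one further option. A controller who owns tickets $1,\dots,j'$, possibly just bought, may stop at $x\in S_0$ and receive
$$U_0(x)+\psi(\xi(x)-\theta).$$
Lemma 1.1 applies to this problem too. Let $\Phi(\theta)$ be its value from $i$.

**PROPOSITION A1.** $\Phi(L^k/4)\ge G(\mathcal T)$ *and* $\Phi(L^k/8)\le G(\mathcal T)+32^k\sqrt m\,V^+$.

**PROOF OF PROPOSITION A1.** Write $\sigma=\sigma_l$. On $\{\sigma<\infty\}$, condition on the history up to $X_\sigma$. Let $\bar R$, $\bar S$ and $\bar B$ be the conditional means of $R_\sigma$, of $\sum_{t\ge\sigma}s(X_t)r_t$, and of the gross payoff of the tickets above $l$.

At stage $\sigma$ the plan could instead end its purchases with ticket $l-1$ and then collect at least $U_0(X_\sigma)$. The plan is optimal and $\sum_{l'\le l}L_{l'}^{k-1}\le2L^{k-1}$, so
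$$U_0(X_\sigma)\le\bar S+2L^{k-1}\bar R+\bar B-L^k/2 .$$
Also $U_1(X_\sigma)\ge\bar S+4L^{k-1}\bar R$. Subtracting, taking expectations and using (2.1), we obtain
$$E[\xi(X_\sigma)-L^k/2;\ \sigma<\infty]\ge2a_l-a_l=a_l. \tag{2.3}$$

Now omit from the plan all purchases above $j'$, keeping its actions. By (2.1) this loses at most $\sqrt m\,a_l$. The resulting plan has conditional mean payoff at most $U_0(X_\sigma)$ from stage $\sigma$ onwards, apart from prices paid at that stage.

Modify it at $\sigma$ as follows. Stop if $\xi(X_\sigma)\ge L^k/2$, and otherwise continue optimally for $U_0$. For $\theta=L^k/4$ and $\xi\ge L^k/2$ we have $\xi-\theta\ge2m\eta$, so (2.2) gives
$$\psi(\xi-\theta)\ge\sqrt m\,(\xi-L^k/2).$$
By (2.3), the modification gains at least $\sqrt m\,a_l$. This proves the first inequality.

For the second, take an optimal plan for $\mathcal T_{L^k/8}$ and replace stopping by optimal continuation for $U_0$. This gives a plan for $\mathcal T$. The loss at a stopping state $x$ is $\psi(\xi(x)-L^k/8)$. It is positive only if $\xi(x)>L^k/8$, and then $L<32V^*(x)$. In that case (2.2) bounds it by
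$$2\big(4L^{k-1}V^*(x)\big)^{3/2}\eta^{-1/2}=16\sqrt{8m}\,L^{k-3/2}V^*(x)^{3/2}\le32^k\sqrt m\,V^*(x)^k .$$
Lemma 2.1(2) completes the proof. ∎

**PROPOSITION A2.** *For each $\theta>\eta$ there is a ticket problem $\mathcal T'_\theta=(j',A'(\cdot),s')$, with $A'(x)\subset A(x)$ and $s'\ge s$, which satisfies (2) of the lemma and*
$$G(\mathcal T'_\theta)+\Phi(\theta-\eta)\ge2\Phi(\theta). \tag{2.4}$$

**PROOF OF PROPOSITION A2.** Put $z=\xi-\theta$. Let $Y(x)$ be the value of $\mathcal T_\theta$ at $x$ when tickets $1,\dots,j'$ are already owned. Then $Y(0)=0$, and for $x\in S_0$,
$$Y(x)=\max\Big\{U_0(x)+\psi(z(x)),\ \max_{a\in A(x)}\Big[(s(x)+\mu)r(x,a)+\sum_yq(y|x,a)Y(y)\Big]\Big\}.$$
Note that $Y\ge U_0+\psi(z)$ on all of $S$, including state 0.

Let $B\subset S_0$ be the set where the first term attains the maximum. On $B$, let $f(x)$ attain the maximum in the optimality equation for $U_1$. Off $B$, let $f(x)$ attain the inner maximum above. By Lemma 1.1, following $f$ until $B$ is reached and then stopping attains $Y$.

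*Step 1: following $f$ without stopping.* Let $x\in B$. Write $r=r(x,f(x))$ and $Pw=\sum_yq(y|x,f(x))w(y)$, and put
$$\delta=U_0(x)-(s(x)+\mu)r-PU_0\ge0 .$$
Then $z(x)-Pz=\lambda r-\delta$. By convexity and $\psi'\ge1$,
$$\psi(z(x))\le P\psi(z)+\psi'(z(x))\lambda r-\delta .$$
Adding $U_0(x)$ gives
$$Y(x)\le\big(s(x)+\mu+\lambda\psi'(z(x))\big)r+PY .$$

Partition $B$ into $B_0$, where $z<\eta$, and the sets $B_p$ for $p\ge1$, where $4^{p-1}\eta\le z<4^p\eta$. Put $\gamma=2^{p+1}\lambda$ on $B_p$ and $\gamma=0$ off $B$. Then $\lambda\psi'(z)\le\gamma$ on $B$. Iterating the last inequality, together with the equation for $Y$ off $B$, gives for every $x$
$$Y(x)\le E_{f,x}\sum_t(s(X_t)+\mu)r_t+b(x),\qquad\text{where }b(x)=E_{f,x}\sum_t\gamma(X_t)r_t. \tag{2.5}$$

In particular $b\ge Y-U_0$. Thus $b\ge8^{p-1}\eta$ on $B_p$ for $p\ge1$. The strong Markov property now gives
$$P_{f,x}\{B_p\text{ is visited}\}\le\frac{b(x)}{8^{p-1}\eta}\qquad(p\ge1). \tag{2.6}$$

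*Step 2: the new problem.* Let $D$ be the set of states from which $f$ visits $B$ with probability at least $1/2$, counting stage 0. Then $B\subset D\subset S_0$. Put $A'(x)=\{f(x)\}$ on $D$ and $A'(x)=A(x)$ elsewhere. Let
$$\ell=\frac{\eta}{192\lambda}=\frac{L}{6144m}.$$
Let $\Gamma_p$ consist of the states in $B_p$ from which $f$ collects expected reward $r$ totalling at least $3^p\ell$ before leaving $D$. Put $s'=s+2\gamma$ on $\bigcup_p\Gamma_p$ and $s'=s$ elsewhere. Every policy allowed by $A'(\cdot)$ agrees with $f$ on $D$, so (2) of the lemma holds.

Let $\omega_p<\infty$ be the supremum, over starting states, of the expected reward that $f$ collects in $B_p\setminus\Gamma_p$. From a state of that set, the expected reward before leaving $D$ is less than $3^p\ell$. After leaving $D$, the process returns to $B$ with probability less than $1/2$. Hence $\omega_p\le3^p\ell+\omega_p/2$, that is, $\omega_p\le2\cdot3^p\ell$.

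By (2.6), the part of $b(x)$ collected outside $\bigcup_p\Gamma_p$ is therefore at most
$$4\lambda\ell\Big(1+\sum_{p\ge1}\frac{6^p\,b(x)}{8^{p-1}\eta}\Big)=\frac{\eta}{48}+\frac{b(x)}2 .$$
The factor 2 in the definition of $s'$ makes up for the second term. Thus (2.5) yields
$$E_{f,x}\sum_t(s'(X_t)+\mu)r_t\ge Y(x)-\eta/4\qquad(x\in S). \tag{2.7}$$

*Step 3: two comparison plans.* An optimal plan for $\mathcal T_\theta$ stops only in $B$. Let $T$ be its first stage in $D$, and let $\beta=P\{T<\infty\}$. Let $W$ be its net payoff before stage $T$, which is the whole payoff if $T=\infty$. Owning more tickets cannot lower the value, so
$$\Phi(\theta)\le EW+E[Y(X_T);\ T<\infty].$$

Consider two plans that agree with this one before $T$. At $T$ both buy all missing tickets among $1,\dots,j'$, at a cost of at most $\eta/8$.

The first then follows $f$ forever. It is a plan for $\mathcal T'_\theta$, and (2.7) gives
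$$G(\mathcal T'_\theta)\ge\Phi(\theta)-\tfrac38\eta\beta .$$

The second follows $f$ until it reaches $B$ and then stops. It stops with probability at least $\beta/2$. Replacing $\theta$ by $\theta-\eta$ raises each stopping payment by at least $\eta$. Hence
$$\Phi(\theta-\eta)\ge\Phi(\theta)-\tfrac18\eta\beta+\tfrac12\eta\beta .$$
Adding the two inequalities proves (2.4). ∎

We finish the proof of the lemma. Among the $m$ values $\theta=L^k/4-e\eta$, $e=0,\dots,m-1$, choose one for which $G(\mathcal T'_\theta)$ is largest. Call this problem $\mathcal T'$ and its value $G'$. For each of the $m$ values, (2.4) gives
$$\Phi(\theta-\eta)-G'\ge2(\Phi(\theta)-G').$$
Therefore $\Phi(L^k/8)-G'\ge2^m(\Phi(L^k/4)-G')$. By Proposition A1,
$$G(\mathcal T)-G'+32^k\sqrt m\,V^+\ge2^m(G(\mathcal T)-G'),$$
which is (1). ∎

**THEOREM 2.1.** *Suppose $K<\infty$. For each $i\in S$ there is a deterministic stationary policy $f$ such that*
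$$V_k^+(i)\le C_k(\log K)^{k-1}\,V_k(f,i).$$

**PROOF.** The case $V^+=0$ is trivial. Otherwise let $m$ be the least power of 4 such that
$$m\ge64,\qquad 2^m-1\ge16(128k)^k\sqrt m\,J. \tag{2.8}$$
Then $m\le C_k\log K$.

Start from the ticket problem with all $J$ tickets, all actions and $s=0$. Follow the policy of Lemma 2.2, and buy ticket $l$ at the first stage with $h_t\ge L_l$. This ticket has expected net payoff at least $\frac12L_l^kP\{h^*\ge L_l\}$. So the initial problem has value at least $V^+/(8(4k)^k)$.

Apply Lemma 2.3 repeatedly until no tickets remain. There are at most $J$ steps, and they use distinct numbers $L$. By (2.8), the final problem $(0,A(\cdot),s)$ has value at least $V^+/(16(4k)^k)$. Its optimal plan is a deterministic stationary policy $f$, whose actions were allowed at every step.

Fix $x$ and put $w=6144m\,V_1(f,x)$. By Lemma 2.3(2), a step that increases $s(x)$ has $3^pL\le w$. Since $2\le3^{2/3}$, the increase is at most $16w^{2/3}L^{k-5/3}$. Summing over distinct powers of 4 not exceeding $w$ gives $s(x)\le48w^{k-1}$.

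Under $f$ we have $h_t=V_1(f,X_t)$. By Hölder's inequality and Lemma 2.1(1),
$$\frac{V^+}{16(4k)^k}\le E_f\sum_ts(X_t)r_t\le48(6144m)^{k-1}E_f\big[R\,(h^*)^{k-1}\big]\le C_km^{k-1}V_k(f,i).\qquad∎$$

**COROLLARY 2.1.** *The factor in Theorem 2.1 can be taken to be:*

1. $C_k(\log n)^{k-1}$, *if $S_0$ has $n\ge2$ states;*
2. $C_k(\log\log MH)^{k-1}$, *if $1\le r\le M$ on $S_0$ and $MH\ge16$.*

**PROOF.** In (1), $K\le n$. In (2), $1\le V^*\le MH$ on $S_0$, so $K\le2+\log_4MH$. ∎

**COROLLARY 2.2.** *If $S$ is finite, there is a probability distribution $\kapp{}$ on the deterministic stationary policies such that, for all $x\in S$,*
$$V_k^+(x)\le C_k(\log K)^{k-1}\sum_f\kappa(f)V_k(f,x).$$

**PROOF.** Let $(\beta_x)$ be a probability vector on the states with $V_k^+(x)>0$. Add a state with reward zero that moves to $x$ with probability proportional to $\beta_x/V_k^+(x)$. This increases $K$ by at most one. Theorem 2.1 at the new state gives a rule $f$ with
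$$\sum_x\beta_x\frac{V_k(f,x)}{V_k^+(x)}\ge c_k(\log K)^{1-k}.$$
Now apply the minimax theorem. ∎

We turn to lower bounds.

**DEFINITION 2.3.** A *level model* consists of levels that are visited in a fixed order. Each level has finitely many positions $0,1,2,\dots$, and there are two actions.

- *Ride* is available at positions $x\ge1$. It pays a positive integer reward depending on the level. The process is then absorbed with a specified probability, and otherwise moves to position $x-1$.
- *Leave* is available at every position. It pays 1 and leads to the next level with a specified probability of at most $1/2$. Otherwise, and always from the last level, the process is absorbed.

An action with reward $\ell$ can be replaced by a chain of $\ell$ steps with unit rewards and no further choices. At the original states this preserves the possible laws of $R$, both for general policies and for stationary ones. Assumption A then holds with $\alpha=1$ and $N$ equal to the largest possible total reward.

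**LEMMA 2.4.** *Let $R^{(j)}$ be the reward collected in level $j$. Under every policy, $ER^k\le C_k\sum_jE(R^{(j)})^k$.*

**PROOF.** Let $N_j$ be the number of levels visited after level $j$. For the visited levels these numbers are distinct, so Hölder's inequality gives
$$R^k\le\Big(\sum_{u\ge1}u^{-2}\Big)^{k-1}\sum_j(N_j+1)^{2k-2}(R^{(j)})^k .$$
It remains to note that $P\{N_j\ge u\mid R^{(j)}\}\le2^{-u}$. ∎

**THEOREM 2.2.** *The bounds of Corollary 2.1 are sharp in the following sense.*

1. *For each $n\ge16$ there are a two-action model with at most $n$ nonzero states, and a state $i$, such that every randomized stationary policy $\varphi$ satisfies*
$$V_k^+(i)\ge c_k(\log n)^{k-1}V_k(\varphi,i).$$
2. *For each $H\ge256$ the same holds, with the factor $c_k(\log\log H)^{k-1}$, in a finite two-action model with unit rewards and $N/\alpha\le H$.*

**PROOF.** Let $m\ge2$ be an integer and $J=2^m$. Take levels $0,1,\dots,J$. Level 0 consists of the initial state $i$, at position 0. Level $j\ge1$ has positions $0,\dots,m$. A ride there pays $2^j$ and causes absorption with probability $1/m$.

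Leaving a level other than the last leads to the next with probability $2^{-k}$. The entry position is then $x$ with probability $2^{-x}$ for $1\le x\le m$, and 0 with the remaining probability.

Consider the policy that rides down to position 0 whenever it enters a level at position $m$, and otherwise leaves at once. The probability that level $j$ is the first one entered at $m$, and that all $m$ rides are made there, is
$$2^{-jk}(1-1/J)^{j-1}J^{-1}(1-1/m)^{m-1}\ge\frac{2^{-jk}}{9J}.$$
These $J$ events are disjoint, and $R\ge m2^j$ on the $j$-th. Hence $V_k^+(i)\ge m^k/9$.

Now let $\varphi$ be a randomized stationary policy. In level $j$, let $\varphi_x$ be its probability of riding at position $x$. Given entry to the level, the probability of at least one ride is $\beta_j=\sum_{x=1}^m2^{-x}\varphi_x$. The probability of at least $u$ rides is at most
$$\sum_{x=u}^m2^{-x}\varphi_{x-u+1}\le2^{1-u}\beta_j .$$
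So the conditional $k$-th moment of $R^{(j)}$ is at most $C_k(1+2^{jk}\beta_j)$.

Put $y_j=\prod_{1\le l<j}(1-\beta_l/m)$. Level $j$ is reached with probability at most $2^{-jk}y_j$. Also $\sum_jy_j\beta_j=m\sum_j(y_j-y_{j+1})\le m$. Lemma 2.4 therefore gives $V_k(\varphi,i)\le C_km$, and the ratio is at least $c_km^{k-1}$.

The model has $1+J(m+1)\le4^m$ nonzero states, and its total reward is at most $4^J$. For (1), take the largest $m$ with $4^m\le n$. For (2), take the largest $m$ with $4^{2^m}\le H$ and pass to unit rewards. ∎

**COROLLARY 2.3.** *Without Assumption A, there are a countable two-action model with unit rewards and a state $i$ such that $V_k(\varphi,i)$ is bounded over all randomized stationary $\varphi$, while $V_k(\pi,i)=\infty$ for some $\pi\in\Pi$.*

**PROOF.** For each $l\ge1$ take a model from Theorem 2.2(2). Let $v_l\ge1$ be the supremum of the stationary $k$-th moments at its initial state. Choose the model so that some policy attains at least $2^lv_l$. Let a new state $i$ lead to the $l$-th model with probability $2^{-l}/v_l$, and otherwise to 0. The stationary moments at $i$ are at most $2^k$. Combining the chosen policies gives an infinite moment. ∎

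For the lexicographic criterion of [7], optimality at each initial state can be achieved simultaneously. For a single moment, the loss is exponentially larger when one policy must serve all initial states.

**THEOREM 2.3.**

1. *If $1\le r\le M$ on $S_0$, there is a deterministic stationary policy $f$ such that*
$$V_k^+(i)\le k^k\big(1+k\log(kMH)\big)^{k-1}V_k(f,i)\qquad\text{for all }i\in S .$$
2. *For each $H\ge4^{4k}$ there is a finite two-action model, with unit rewards and $N/\alpha\le H$, in which every randomized stationary policy $\varphi$ has a state $i\in S_0$ with*
$$V_k^+(i)\ge c_k(\log H)^{k-1}V_k(\varphi,i).$$

**PROOF.** (1) Put $v=(V_k^+)^{1/k}$ and $\bar v(x,a)=\big(\sum_yq(y|x,a)v(y)^k\big)^{1/k}$. By Lemma 2.1(1), $1\le v\le kMH$ on $S_0$. Let $f(x)$ maximize $r(x,a)+\bar v(x,a)$. Nonnegativity of the rewards and Minkowski's inequality give
$$\bar v(x,f(x))\le v(x)\le r(x,f(x))+\bar v(x,f(x)).$$

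Thus $v(X_t)^k$ is a supermartingale under $f$. Integrating its maximal inequality gives, for $i\in S_0$,
$$E_{f,i}\max_tv(X_t)^k\le v(i)^k\big(1+k\log(kMH)\big).$$
We also have $v(x)^k-\bar v(x,f(x))^k\le kv(x)^{k-1}r(x,f(x))$. Iterating this and applying Hölder's inequality,
$$v(i)^k\le kE_{f,i}\sum_tv(X_t)^{k-1}r_t\le k\,V_k(f,i)^{1/k}\Big(E_{f,i}\max_tv(X_t)^k\Big)^{1-1/k}.$$
The last two displays prove (1).

(2) Let $J=\lfloor\log_4H\rfloor$. The levels are visited in the order $J,J-1,\dots,4k$. Level $j$ has positions $0,\dots,j$. A ride there pays $\ell_j=4^{J-j}$ and causes absorption with probability $2k/j$.

A state of level $j$ is a list $(x_j,x_{j-1},\dots,x_{4k})$. It records the present position and the entry positions of all later levels. Put $Z_j=\frac12(j\ell_j/16)^k$. For a state $y$ of level $j$, put $Z(y)=2Z_j$ if its position is $j$, and $Z(y)=Z_j$ otherwise. For $j>4k$, leaving the state $(x_j,y)$ leads to $y$ with probability $Z_j/Z(y)\le1/2$.

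From position $j$ of level $j$, all $j$ rides can be made with probability $(1-2k/j)^{j-1}\ge16^{-k}$. So $V_k^+\ge2Z_j$ at every such state.

Fix $\varphi$, and let $W(y)=\sum_lE_{\varphi,y}(R^{(l)})^k$. We claim that, for a constant $C$ depending only on $k$, each level $j$ contains a state $y_j$ with
$$V_k^+(y_j)\ge Z(y_j),\qquad W(y_j)\le Cj^{1-k}Z(y_j). \tag{2.9}$$

We use induction on $j$. For $j=4k$, take position $4k$ and $C$ large enough. Given $y_{j-1}$, put $y_j=(x,y_{j-1})$, where $x$ is the least position such that $\varphi$ rides at $(x,y_{j-1})$ with probability greater than $1/2$. If there is no such position, take $x=j$.

In both cases the probability of at least $u$ rides in level $j$ is at most $2^{1-u}$. Hence $E(R^{(j)})^k\le C'j^{-k}Z_j$, where $C'$ depends only on $k$.

If $x=j$, the first inequality of (2.9) has already been shown, and $Z(y_j)=2Z_j$. If $x<j$, leaving at once shows that $V_k^+(y_j)\ge Z_j=Z(y_j)$, and $\varphi$ is absorbed on its first ride with probability at least $k/j$. Since $1/2\le1-k/j$, in either case
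$$\frac{W(y_j)}{Z(y_j)}\le C'j^{-k}+\Big(1-\frac kj\Big)C(j-1)^{1-k}\le C'j^{-k}+C(j-1)j^{-k}.$$
Here we used $1-k/j\le(1-1/j)^k$. Taking $C\ge C'$ proves (2.9).

Apply (2.9) with $j=J$ together with Lemma 2.4. The total reward is at most $4^J\le H$, so passing to unit rewards completes the proof. ∎

By Corollary 2.2, a single lottery over deterministic stationary policies, drawn before the start, reduces the loss in this model to $O((\log\log H)^{k-1})$ at all states. By Theorem 2.3(2), randomizing afresh at each visit cannot do so.

## 3. Algorithm

In this section $S$ is finite and $V^*(i)>0$. The following procedure carries out the proof of Theorem 2.1. It does not require $V_k^+$.

1. Compute $V^*$, the numbers $L_1,\dots,L_J$, and $m$ from (2.8). Let $\mathcal T$ have all $J$ tickets, all actions and $s=0$.
2. Find an optimal plan for $\mathcal T$. If $\mathcal T$ has no tickets, output this plan and stop.
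3. Compute the gross payoffs $a_l$, choose $l$ to maximize $2^la_l$, and compute $U_0$ and $U_1$.
4. For each of the $m$ values of $\theta$ in the proof of Lemma 2.3, construct $\mathcal T'_\theta$ as in Proposition A2 and find its value.
5. Replace $\mathcal T$ by the problem of largest value and go to step 2.

**THEOREM 3.1.** *Let $S_0$ have $n\ge2$ states. The procedure returns a deterministic stationary policy $f$ with*
$$V_k^+(i)\le C_k(\log K)^{k-1}V_k(f,i)\le C_k(\log n)^{k-1}V_k(f,i).$$
*For fixed $k$ and rational data written in binary, it runs in polynomial time.*

**PROOF.** The guarantee was established in the proof of Theorem 2.1. There are at most $J=O(n\log n)$ rounds, and $m=O(\log n)$. Each round solves polynomially many linear systems and ordinary total-reward problems, each with at most $n(J+1)$ nonzero states. The total-reward problems are linear programs [11].

The values $V^*(x)$, and hence the $L_l$, have polynomial bit length. The data passed from one round to the next are an integer, the action sets and the function $s$. Each $s(x)$ is a sum of at most $J$ powers of 2, and these lie between $L_1^{k-1}$ and $48(6144m\max V^*)^{k-1}$. So $s$ has polynomial bit length in every round. The same is then true of $U_0$, $U_1$ and the required values of the piecewise linear function $\psi$. ∎
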